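# THE LIMITS OF COST-INDEPENDENT AMBIGUITY SETS: WHY ROBUST AND FAVORABLE OPTIMIZATION NEED EACH OTHER UNDER OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers in a data-driven stochastic program can be treated pessimistically, by Distributionally Robust Optimization (DRO), or optimistically, by Distributionally Favorable Optimization (DFO). We prove that in high dimension neither suffices, however the ambiguity set is built from the data, as long as it does not depend on the recourse function. We assume a strongly log-concave nominal distribution on a known support of radius $\sqrt m$ in $\mathbb R^m$, a convex and 1-Lipschitz recourse function, and an outlier fraction $\eta\le1/12$. For large $m$, polynomially many samples and confidence at least $1-\eta/10$, every such DRO model, DFO model, or weighted average of the two has worst-case regret $\Omega(\eta\sqrt m)$. This is the regret of doing nothing about the outliers. For fixed $\eta$, these models need $\exp(\Omega(\sqrt m))$ samples to reach a dimension-free regret, even with two feasible decisions. Nesting DRO inside DFO attains the optimal regret $O(\eta\sqrt{\log(1/\eta)})$ with a sample size independent of $m$. We also prove that, for fixed $\eta$ and polynomially many samples, a cost-independent mixed-binary convex model needs linearly many binary variables in the sample size to match the guarantee of the nested model.

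**Key words.** Distributionally Favorable Optimization; Distributionally Robust Optimization; Endogenous Outliers; Minimax Regret

## 1 Introduction.

Consider the stochastic program $\min_{x\in\mathcal X}\mathbb E_{\mathbb P}[Q(x,\tilde\xi)]$, where the first-stage cost is absorbed into the recourse function $Q$. The nominal distribution $\mathbb P$ is unknown. The decision-maker observes i.i.d. samples $\hat\xi^1,\dots,\hat\xi^N$ from

$$(1-\eta)\mathbb P+\eta\,\mathbb O,\tag{1.1}$$

where the outlier distribution $\mathbb O$ is arbitrary. The *regret* of a decision is its expected cost under $\mathbb P$ minus the optimal expected cost.

A common approach is to summarize the data by ambiguity sets $\mathcal P^+,\mathcal P^-$ and to solve the Hurwicz model

$$\min_{x\in\mathcal X}\Big\{\lambda\sup_{\mathbb P'\in\mathcal P^+}\mathbb E_{\mathbb P'}[Q(x,\tilde\xi)]+(1-\lambda)\inf_{\mathbb P'\in\mathcal P^-}\mathbb E_{\mathbb P'}[Q(x,\tilde\xi)]\Big\},\qquad\lambda\in[0,1].\tag{1.2}$$

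The choice $\lambda=1$ gives DRO, and $\lambda=0$ gives DFO. Singleton sets give the sample average approximation (SAA), as well as every method that first cleans the data or fits a distribution and then optimizes.

Jiang and Xie [13] proposed DFO for *endogenous* outliers, which are conspicuous through their recourse values. They also proposed a "worst-case DFO," which selects favorable samples and builds a DRO model on them. With an interval ambiguity set in place of their Wasserstein ball, and with $\ell=\lceil2\eta N\rceil$, it reads

$$\min_{x\in\mathcal X}\ \min_{S\subseteq[N],\,|S|=N-\ell}\ \max_{w}\Big\{\sum_{i\in S}w_iQ(x,\hat\xi^i):\ \sum_{i\in S}w_i=1,\ 0\le w_i\le\frac1{N-2\ell}\Big\}.\tag{1.3}$$

Model (1.3) has one binary variable per sample, whereas DRO preserves convexity. This paper asks whether a well-designed ambiguity set in (1.2) could make the nesting and the binary variables unnecessary. We show that it cannot, even in the following benign setting.

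**Assumption 1.**

*(i) The distributions $\mathbb P$ and $\mathbb O$ are supported on a known convex body $\mathcal U\subseteq\{\xi\in\mathbb R^m:\|\xi\|\le\sqrt m\}$, and $\eta\in(0,1/12]$ is known.*

*(ii) The distribution $\mathbb P$ belongs to the class $\mathcal G$ of distributions with a density $e^{-V}$ such that $V(\xi)-\|\xi\|^2/4$ is convex. The value $V=+\infty$ is allowed.*

*(iii) The set $\mathcal X$ is compact, $Q$ is continuous, and each $Q(x,\cdot)$ is convex and 1-Lipschitz on $\mathcal U$.*

The radius $\sqrt m$ is the typical norm of a standard Gaussian vector. The class $\mathcal G$ contains every standard Gaussian distribution truncated to a convex set. All ambiguity sets consist of distributions on $\mathcal U$.

### 1.1 Motivating Examples.

**Example 1. Three Samples.** Suppose that the nominal cost is constant, that at most one of three samples is an outlier, and that a model sees only the three observed costs. It should value $(3,0,0)$ and its permutations at $0$, and their average $(1,1,1)$ at $1$. Hence it cannot be convex. It should value $(-2,1,1)$ and its permutations at $1$, and their average $(0,0,0)$ at $0$. Hence it cannot be concave. The median, which is a minimum of maxima, meets all these requirements. ⋄

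**Example 2. Why Example 1 Is Not Enough.** Model (1.2) also sees the locations of the samples and the whole recourse function. Suppose that a cost function has a narrow spike at each sample and vanishes elsewhere. A model that fits a Gaussian distribution values it near $0$. This need not be a mistake, since a cost function fixed in advance is unlikely to have its spikes exactly at the samples. ⋄

The main step of this paper is to hide the spikes of Example 2. We construct cost functions that still look fixed in advance after a spike is added at every sample, although for a different nominal distribution in $\mathcal G$.

### 1.2 Literature Review.

Ambiguity sets for contaminated data have been designed on the pessimistic side [3, 8, 18] and on the optimistic side [5, 13]. The Hurwicz model is studied in [14]. The survey [4] compares the two attitudes and asks in what generality optimistic formulations are minimax optimal.

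The closest guarantees for DRO are those of Nietert, Goldfeld and Shafiee [18]. For sub-Gaussian nominal distributions, their regret bound contains a term of order $\eta\sqrt m$. Their lower bound concerns distributions with bounded covariance and applies to all decision rules, so it does not separate formulations. They also point out that DFO is nonconvex and had no proof of minimax optimality.

A conflict between convexity and statistical robustness is known for law-invariant risk measures [11, 20], and Example 1 is a miniature of it. Related limitations are known for convex regression losses [10] and for learner-agnostic deletion of samples [16]. These results do not cover general ambiguity sets, which may move samples, create new scenarios, or exploit the shape of $\mathbb P$. Ambiguity sets built from the recourse function itself, as in [12], are outside the scope of our lower bounds.

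The inner value of (1.3) is a trimmed mean, also called interval CVaR [15], and a similar nesting appears in [21]. Its uniform accuracy is known from Oliveira and Resende [19]. Thus Section 2 is a benchmark, and the new results are the lower bounds. Their proofs use the planting idea from random constraint satisfaction [1] and random convex bodies in the spirit of Nazarov [17].

### 1.3 Summary of Contributions.

The following statements hold under Assumption 1, for large $m$, and for models whose construction does not use $Q$.

- **No Hurwicz model improves on the order of SAA.** With polynomially many samples and confidence at least $1-\eta/10$, the worst-case regret of (1.2) is $\Omega(\eta\sqrt m)$. Once the sampling error is below $\eta$, SAA attains this order, while (1.3) attains $O(\eta\sqrt{\log(1/\eta)})$.
- **More samples help very slowly.** At the same confidence and for fixed $\eta$, model (1.2) needs $\exp(\Omega(\sqrt m))$ samples to reach a dimension-free regret. This holds already for truncated Gaussian distributions and two-stage linear programs.
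- **Binary variables are necessary.** For fixed $\eta$ and polynomial $N$, a mixed-binary convex model needs $\Omega(N)$ binary variables to match the regret and confidence of (1.3).

**Organization.** Section 2 gives the benchmark. Section 3 states the lower bounds. Section 4 derives them from a coupling, which Section 5 constructs. Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb E_{\mathbb P}f$ for $\mathbb E_{\mathbb P}[f(\tilde\xi)]$. The all-ones vector is $e$, and $e_S$ is the indicator vector of a set $S$. The letters $c,c_1,C,m_0$ denote positive absolute constants. A function is *admissible* if it is convex and 1-Lipschitz on $\mathcal U$.

We use the standard concentration inequality for strongly log-concave distributions [6]. If $\mathbb P\in\mathcal G$ and $f$ is 1-Lipschitz, then $\mathbb E_{\mathbb P}e^{t(f-\mathbb E_{\mathbb P}f)}\le e^{t^2}$ for all real $t$. Hence, for $n$ i.i.d. draws $\xi^i$ from $\mathbb P$,

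$$\Pr\Big\{\Big|\frac1n\sum_{i\in[n]}f(\xi^i)-\mathbb E_{\mathbb P}f\Big|>t\Big\}\le2e^{-nt^2/4}.\tag{1.4}$$

The other standard probability inequalities that we use can be found in [7].

## 2 Worst-case DFO Has Optimal, Dimension-free Regret.

Let $T(f)$ be the inner min-max value of (1.3) with $f$ in place of $Q(x,\cdot)$. The maximum discards the $\ell$ smallest values in $S$, and the best $S$ omits the $\ell$ largest values. Thus $T(f)$ is the average of the middle $N-2\ell$ values of $f(\hat\xi^i)$.

**Proposition 2.1.** *Suppose that Assumption 1 holds.*

*(i) Suppose that every $Q(x,\cdot)$ is within uniform distance $\eta$ of one of $\mathcal N$ fixed 1-Lipschitz functions, and that $\eta^2N\ge\log(5\mathcal N/\gamma)$. With probability at least $1-\gamma$, every optimal solution of (1.3) has regret at most $C\eta\sqrt{\log(1/\eta)}$, and every optimal solution of SAA has regret at most $C\eta\sqrt m$.*

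*(ii) If $m\ge8\log(1/\eta)$, then every decision rule has regret at least $c\eta\sqrt{\log(1/\eta)}$ with probability at least $1/2$ on some instance with two decisions.*

*Proof.* **Part (i).** Generate the data from $N$ i.i.d. draws $\xi^i$ of $\mathbb P$ by replacing each with probability $\eta$. At most $2\eta N$ draws are replaced, except with probability $e^{-\eta N/3}\le e^{-\eta^2N}$.

Fix a 1-Lipschitz $f$ and put $z_i=f(\xi^i)-\mathbb E_{\mathbb P}f$. By (1.4), a fixed set $A$ satisfies $|\sum_{i\in A}z_i|\le2\sqrt{|A|u}$ except with probability $2e^{-u}$. Apply this to $A=[N]$ with $u=\eta^2N$, and to all sets of size $2\ell$ with $u=\eta^2N+\log\binom N{2\ell}$. Note that $2\eta N\le\ell\le3\eta N\le N/4$. Except with probability $4e^{-\eta^2N}$, we obtain

$$\Big|\sum_{i\in[N]}z_i\Big|\le2\eta N,\qquad\max_{|A|=2\ell}\Big|\sum_{i\in A}z_i\Big|\le C\eta N\sqrt{\log(1/\eta)}.$$

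Replacing at most $\ell$ entries moves each order statistic by at most $\ell$ positions. Hence $T(f)-\mathbb E_{\mathbb P}f$ lies between the averages of the $N-2\ell$ smallest and the $N-2\ell$ largest $z_i$. After enlarging $C$, this gives

$$|T(f)-\mathbb E_{\mathbb P}f|\le C\eta\sqrt{\log(1/\eta)}.\tag{2.1}$$

Since $f$ varies by at most $2\sqrt m$ on $\mathcal U$, the error of the sample average is at most $2\eta+4\eta\sqrt m$. Take a union bound over the $\mathcal N$ functions. Both estimators are 1-Lipschitz in the uniform norm, so the bounds extend to all $Q(x,\cdot)$ at an additional cost of $2\eta$. The regret is at most twice the uniform error.

**Part (ii).** We use the usual two-point argument [9]. Let $\mathbb P_0$ be the standard Gaussian distribution truncated to $[-\sqrt m/2,\sqrt m/2]\times[-1/2,1/2]^{m-1}$. Choose $t$ with $\mathbb P_0\{\xi_1>t\}=\eta$. The standard normal tail at $t$ is at most $\eta+e^{-m/8}\le2\eta$, so $t\ge2c\sqrt{\log(1/\eta)}$ for a suitable $c$.

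Let $\mathbb P_1=\mathbb P_0(\cdot\mid\xi_1\le t)$. Both $\mathbb P_0$ and $\mathbb P_1$ can produce the data distribution $\mathbb P_0$ in (1.1). The mean of $\xi_1$ is $0$ under the first and at most $-\eta t$ under the second. So a rule choosing between the costs $\xi_1$ and $-\eta t/2$ has regret at least $\eta t/2$ with probability at least $1/2$ under one of them. ∎

## 3 Lower Bounds for Cost-independent Models.

### 3.1 Two Classes of Models.

Our results allow penalties as well as ambiguity sets, so we describe a model through its objective.

**Definition 3.1.** A *model* assigns to the support $\mathcal U$ and the data a real-valued functional $R$ on the continuous functions on $\mathcal U$, and solves $\min_{x\in\mathcal X}R(Q(x,\cdot))$. We require $R(f+t)=R(f)+t$ for constants $t$. The assignment is measurable. It may use $\eta$, the confidence level and independent randomness, but not $Q$.

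(i) The model is of *Hurwicz type* if $R=R^++R^-$, where $R^+$ is convex, $R^-$ is concave, and both are nondecreasing.

(ii) The model has *$K$ convex pieces* if $R=\min_{\tau\in[K]}R_\tau$, where every $R_\tau$ is convex and nondecreasing.

Model (1.2) is of Hurwicz type for any data-dependent $\lambda,\mathcal P^+,\mathcal P^-$. A formulation that becomes a DRO model once $n$ binary variables are fixed has at most $2^n$ convex pieces. In particular, (1.3) has at most $2^N$ convex pieces. Subtracting $R(0)$ changes no optimal solution, so we assume $R(0)=0$.

We test models only on the choice between a random cost and a sure cost:

$$\mathcal X=\{0,1\},\qquad Q(x,\xi)=xf(\xi)+(1-x)t,\qquad f\text{ admissible},\ t\in\mathbb R.\tag{3.1}$$

The *worst-case regret* $\rho_\gamma$ of a model is the infimum of all $\rho$ with the following property. On every instance (3.1) satisfying Assumption 1, with probability at least $1-\gamma$, every optimal solution of the model has regret at most $\rho$.

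**Lemma 3.2.** *Suppose that a model in either class has $\rho_\gamma<\Delta$. Then, for all fixed $\mathcal U,\mathbb P,\mathbb O$ as in Assumption 1 and every fixed admissible $f$,*

$$\Pr\{|R(f)-\mathbb E_{\mathbb P}f|>\Delta\}\le2\gamma.\tag{3.2}$$

*The conclusion remains true if $\rho_\gamma$ is defined using only piecewise linear $f$. If $R$ is positively homogeneous, it also remains true if $\rho_\gamma$ is defined with $\mathcal X=[0,1]$.*

*Proof.* Take $\Delta'\in(\rho_\gamma,\Delta)$. For $t=\mathbb E_{\mathbb P}f+\Delta'$, the decision $x=0$ has regret $\Delta'$. Hence $R(f)<t$ with probability at least $1-\gamma$. The choice $t=\mathbb E_{\mathbb P}f-\Delta'$ gives the opposite bound.

A maximum of finitely many supporting affine functions approximates $f$ uniformly within $(\Delta-\Delta')/2$. Since $R$ is nondecreasing and commutes with constants, it is 1-Lipschitz in the uniform norm. This proves the second claim. For the third, positive homogeneity makes the objective equal to $xR(f)+(1-x)t$, so the same argument applies to the endpoints. ∎

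### 3.2 Main Results.

Define

$$J=\lceil1/\eta\rceil,\qquad\bar N=\max\{N,m,J\},\qquad k=\lceil\log\bar N/\log m\rceil,$$

$$\Gamma=\sqrt m\,\max\Big\{\frac\eta{\log\bar N},\ \min\Big\{\frac\eta{k^2},\frac1{k^5}\Big\}\Big\}.$$

**Theorem 3.3.** *There are absolute constants $c,m_0$ with the following property. Let $m\ge m_0$, $\eta\le1/12$, $\bar N\le e^{\sqrt m}$ and $0<\gamma\le\eta/10$. Then every model of Hurwicz type satisfies $\rho_\gamma\ge c\,\Gamma$.*

**Theorem 3.4.** *With the same constants, let $m\ge m_0$, $\eta\le1/12$, $\bar N\le e^{\sqrt m}$ and $0<\gamma<1/24$. If a model with $K$ convex pieces satisfies $\rho_\gamma<c\,\Gamma$, then*

$$\log(4K)\ge\min\Big\{N,\ \frac{\eta\log(1/(24\gamma))}{16\log(2/\eta)}\Big\}.$$

Several remarks explain the scope of these theorems.

(i) *Theorem 3.3 is sharp for polynomial sample sizes.* We have $\Gamma\ge\eta\sqrt m/k^5$. By Proposition 2.1, SAA attains $O(\eta\sqrt m)$ once $\eta^2N\ge\log(10/\gamma)$. For bounded $k$, the best worst-case regret of Hurwicz type is then $\Theta(\eta\sqrt m)$.

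(ii) *The hard instances have a standard form.* The term $\eta\sqrt m/\log\bar N$ is proved using only standard Gaussian distributions truncated to convex sets. For fixed $\eta$, it shows that bounded regret requires $N\ge\exp(\Omega(\sqrt m))$. The proofs use the regret guarantee only through (3.2). Hence, for model (1.2), they apply to two-stage linear programs with one continuous variable in each stage.

(iii) *Theorem 3.4 is sharp in $N$.* Model (1.3) has optimal regret with $\gamma=10e^{-\eta^2N}$. For fixed $\eta$ and bounded $k$, regret $o(\sqrt m)$ at this confidence requires $\log K=\Omega(N)$.

(iv) *A condition on $\gamma$ is necessary.* The model $R(f)=f(\hat\xi^1)$ has regret $O(\sqrt{\log(1/\eta)})$ on (3.1) with probability at least $1-2\eta$.

(v) *Two other common approaches are covered.* On (3.1), minimizing the worst-case regret over an ambiguity set $\mathcal P$ gives the same solutions as (1.2) with $\lambda=1/2$ and $\mathcal P^\pm=\mathcal P$. Ambiguity sets that depend on $x$, but not on $Q$, are also covered, since only the sets for $x=1$ matter.

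(vi) *For polynomial costs of fixed degree $p\ge40$ and fixed $\eta$ and $\gamma\le\eta/10$, the sample complexity of (1.2) is $m^{\Theta(p)}$.* Section 5.1 uses only polynomials of degree $40k$, which gives the lower bound. For the upper bound, norm the polynomials of degree at most $p$, modulo constants, by their Lipschitz constant. The unit ball has a $1/2$-net of size at most $5^{(m+1)^p}$. Let $\mathbb P'$ minimize the largest value of $|\mathbb E_{\mathbb P'}f-T(f)|$ on the net. If $\eta^2N\ge(m+1)^p\log5+\log(5/\gamma)$, then (2.1) holds on the net with probability at least $1-\gamma$. By linearity, $|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb P}f|\le4C\eta\sqrt{\log(1/\eta)}$ on the whole unit ball, so the singleton $\{\mathbb P'\}$ has optimal regret.

## 4 Twin Worlds Imply the Lower Bounds.

The data will be drawn from a larger random *pool* $\zeta^1,\dots,\zeta^M$, where $M=64J\bar N^2$. For $m\ge64$,

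$$\frac{64\max\{m,N\}}{\eta^2}\le M\le\bar N^4\le m^{4k},\qquad\frac{N^2}{2M}\le\frac1{100}.\tag{4.1}$$

Given a continuous kernel $b:\mathcal U\times\mathcal U\to\mathbb R_+$ and $v\in\mathbb R^M$, write $b_v=\sum_iv_i\,b(\zeta^i,\cdot)$. The function $b(\zeta^i,\cdot)$ is the spike at $\zeta^i$.

**Definition 4.1.** *Twin worlds with gap $\sigma>0$* consist of a support $\mathcal U$, a kernel $b$, a random pool, and random pairs $(\mathbb P_1,f_1)$ and $(\mathbb P_2,f_2)$ with the following properties.

**(T0)** For $s=1,2$, the law of $(\mathbb P_s,f_s,\text{pool})$ is within total variation distance $1/20$ of an *ideal law*. Under the ideal law, $\mathbb P_s\in\mathcal G$ is supported on $\mathcal U$, and the pool is i.i.d. from $\mathbb P_s$ given $(\mathbb P_s,f_s)$.

In addition, with probability at least $9/10$, all of the following hold for $s=1,2$.

**(T1)** The function $f_s+b_v$ is admissible whenever $\|v\|_\infty\le4/\eta$.

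**(T2)** $\mathbb E_{\mathbb P_s}b_e\le\eta\sigma/80$.

**(T3)** $f_2\le f_1+b_e$ on $\mathcal U$.

**(T4)** $\mathbb E_{\mathbb P_2}f_2-\mathbb E_{\mathbb P_1}f_1\ge\sigma$.

Thus the spikes have negligible mean in both worlds, yet they account for the whole gap between the two expected costs.

**Proposition 4.2.** *There are absolute constants $c,m_0$ such that twin worlds with a gap $\sigma\ge20c\,\Gamma$ exist whenever $m\ge m_0$, $\eta\le1/12$ and $\bar N\le e^{\sqrt m}$.*

Section 5 proves this proposition. We first show that a model with small regret must ignore spikes placed on an $\eta$ fraction of the pool. Let

$$\mathcal V=\{v\in\mathbb R^M:\ \|v\|_\infty\le4/\eta,\ |\operatorname{supp}(v)|\le\eta M\}.$$

**Lemma 4.3.** *Consider twin worlds with gap $\sigma$ and a model in either class with $\rho_\gamma<\sigma/20$. Draw the data uniformly with replacement from the pool. Let $\pi_1,\pi_2$ be fixed, finitely supported distributions on $\mathcal V$. Then there is an outcome in which (T1)–(T4) hold and*

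$$\pi_s\big\{v:\ |R(f_s+b_v)-\mathbb E_{\mathbb P_s}f_s|>\sigma/10\big\}\le8\gamma,\qquad s=1,2.\tag{4.2}$$

*Proof.* **Step I.** Fix $s$ and $v\in\mathcal V$, put $A=\operatorname{supp}(v)$, and work under the ideal law. Condition on $(\mathbb P_s,f_s)$ and $(\zeta^i)_{i\in A}$. This fixes the function $g_v=f_s+b_v$, and the other pool points remain i.i.d. from $\mathbb P_s$.

Whenever an index outside $A$ is drawn again, replace that sample by a fresh draw from $\mathbb P_s$. The modified data are i.i.d. from

$$\Big(1-\frac{|A|}M\Big)\mathbb P_s+\frac1M\sum_{i\in A}\delta_{\zeta^i},$$

which has the form (1.1). They equal the original data on the event $\mathcal D$ that all drawn indices are distinct. Call $v$ *bad* if $g_v$ is admissible and $|R(g_v)-\mathbb E_{\mathbb P_s}g_v|>\sigma/20$. Lemma 3.2 gives

$$\Pr\{\mathcal D\text{ holds and }v\text{ is bad}\}\le2\gamma.$$

**Step II.** Average over $\pi_s$ and apply Markov's inequality. The event that $\mathcal D$ holds and the bad vectors have $\pi_s$-mass above $8\gamma$ has ideal probability at most $1/4$. By (T0), its actual probability is at most $3/10$. By (4.1), $\mathcal D$ fails with probability at most $1/100$.

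Since $2(3/10)+1/100+1/10<1$, some outcome satisfies (T1)–(T4) and has bad mass at most $8\gamma$ for both values of $s$. In that outcome every $g_v$ is admissible by (T1), and $|\mathbb E_{\mathbb P_s}b_v|\le\sigma/20$ by (T2). This proves (4.2). ∎

The outliers in this proof are themselves draws from the nominal distribution. They are abnormal only through their recourse values, which is the situation that motivates endogenous outliers in [13].

### 4.1 Proof of Theorem 3.3.

Take the twin worlds of Proposition 4.2 and suppose that $\rho_\gamma<\sigma/20$. Partition $[M]$ into $J$ sets $A_j$ of equal size, and put $u_j=Jb_{e_{A_j}}\ge0$. The average of the $u_j$ is $b_e$.

Let $\pi_1$ be uniform on $\{0,Je_{A_1},\dots,Je_{A_J}\}\subseteq\mathcal V$, and let $\pi_2$ be uniform on the negatives of these vectors. Since $8\gamma(J+1)<1$, both sets in (4.2) have mass zero. Therefore, in the outcome given by Lemma 4.3,

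$$R(f_1+u_j)-R(f_1)\le\frac\sigma5,\qquad R(f_2)-R(f_2-u_j)\le\frac\sigma5\qquad(j\in[J]),\tag{4.3}$$

and (T4) gives $R(f_2)-R(f_1)\ge4\sigma/5$.

Both $R^+$ and $R^-$ are nondecreasing, so each of them also satisfies (4.3). By (T3), convexity and concavity,

$$R^+(f_2)\le R^+(f_1+b_e)\le\frac1J\sum_jR^+(f_1+u_j)\le R^+(f_1)+\frac\sigma5,$$

$$R^-(f_1)\ge R^-(f_2-b_e)\ge\frac1J\sum_jR^-(f_2-u_j)\ge R^-(f_2)-\frac\sigma5.$$

Together these give $R(f_2)-R(f_1)\le2\sigma/5$, a contradiction. ∎

### 4.2 Proof of Theorem 3.4.

We may assume that $\log(4K)<N$. Take the twin worlds of Proposition 4.2, so that $\rho_\gamma<\sigma/20$. Put $\theta=\eta/2$, and let $S\subseteq[M]$ contain each index independently with probability $\theta$. The event $|S|\le\eta M$ has probability at least $1/2$. Let $\pi_1$ and $\pi_2$ be the laws of $(2/\theta)e_S$ and $-e_S$ given this event.

Fix the outcome from Lemma 4.3 and put $t=\mathbb E_{\mathbb P_1}f_1+\sigma/10$. From now on, only $S$ is random.

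**Step I. One piece ignores many sets of spikes.** By (4.2), the inequality $R(f_1+(2/\theta)b_{e_S})\le t$ has probability at least $(1-8\gamma)/2\ge1/4$. Hence, for some piece $\tau$, the event

$$\mathcal A=\{S:\ R_\tau(f_1+(2/\theta)b_{e_S})\le t\}$$

has probability at least $1/(4K)$.

**Step II. That piece ignores almost all spikes at once.** Let $\theta_i=\Pr\{i\in S\mid\mathcal A\}$ and $D=\{i:\theta_i<\theta/2\}$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus

$$\sum_i\mathrm{kl}(\theta_i\|\theta)\le\log\frac1{\Pr(\mathcal A)}\le\log(4K),$$

where $\mathrm{kl}$ denotes the relative entropy of Bernoulli distributions. For $i\in D$, we have $\mathrm{kl}(\theta_i\|\theta)\ge(\theta-\theta_i)^2/(2\theta)\ge\eta/16$. With (4.1), this yields

$$|D|\le16\log(4K)/\eta\le\eta M/4.\tag{4.4}$$

Apply Jensen's inequality to $R_\tau$ given $\mathcal A$, and then use monotonicity. Since $2\theta_i/\theta\ge1$ outside $D$, we obtain $R_\tau(f_1+b_{e-e_D})\le t$.

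**Step III. The model fails when the outliers cover $D$.** If $S\supseteq D$, then (T3) gives $f_2-b_{e_S}\le f_1+b_{e-e_D}$. By Step II and (T4),

$$R(f_2-b_{e_S})\le t<\mathbb E_{\mathbb P_2}f_2-\sigma/10.$$

Therefore (4.2), (4.4) and Markov's inequality imply

$$8\gamma\ge\Pr\{S\supseteq D,\ |S\setminus D|\le3\eta M/4\}\ge\theta^{|D|}/3.$$

Hence $|D|\log(2/\eta)\ge\log(1/(24\gamma))$. Combining this with (4.4) proves the theorem. ∎

## 5 Constructing Twin Worlds.

We give one construction for each term of $\Gamma$. Throughout, $m$ is sufficiently large, and $o(1)$ tends to zero as $m\to\infty$, uniformly in the other parameters.

Both constructions use $q(\xi)=\|\xi\|^2/(4\sqrt m)$, which is $1/2$-Lipschitz on $\mathcal U$ and has Hessian $I/(2\sqrt m)$. Write $\bar{\mathbb E}$ for the average over the pool. If the pool is i.i.d. from $\mathbb P\in\mathcal G$ and $f$ is a fixed 1-Lipschitz function, then (1.4) and (4.1) give

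$$\Pr\{|\bar{\mathbb E}f-\mathbb E_{\mathbb P}f|>2\eta/\sqrt m\}\le2e^{-64}.\tag{5.1}$$

### 5.1 Random Polynomials.

We construct a gap of order $\sqrt m\min\{\eta/k^2,1/k^5\}$. We may assume that $k\le\log m$, since otherwise $\eta/k^2\le\eta/\log\bar N$ and Section 5.2 suffices.

Let $\mathcal U$ be the ball of radius $\sqrt m$, and let $\mu$ be the standard Gaussian distribution truncated to $\mathcal U$. Put

$$p=40k,\qquad a=\frac{\sqrt m}{12p^{5/2}},\qquad\phi(\xi)=(\xi/\sqrt m)^{\otimes p}\in\mathbb R^{m^p}.$$

A tensor $F$ defines the even polynomial $F(\xi)=\langle F,\phi(\xi)\rangle$. Write $|F|=\max_{\xi\in\mathcal U}|F(\xi)|$, and call $F$ *flat* if $|F|\le3\sqrt{pm}$. By Banach's theorem [2], a homogeneous polynomial on a Euclidean space has the same norm as its symmetric multilinear form. Hence, on $\mathcal U$,

$$\|\nabla F\|\le p|F|/\sqrt m,\qquad\|\nabla^2F\|\le p^2|F|/m.\tag{5.2}$$

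For flat $F$, define

$$\mathbb P_F(d\xi)\ \propto\ \exp\big(aF(\xi)-a^2\|\phi(\xi)\|^2/2\big)\,\mu(d\xi).$$

The function $\|\phi(\xi)\|^2=(\|\xi\|^2/m)^p$ is convex, and $a\|\nabla^2F\|\le1/4$ by (5.2). Therefore $\mathbb P_F\in\mathcal G$. It is also symmetric about the origin. If $F$ is not flat, set $\mathbb P_F=\mu$.

Draw the pool i.i.d. from $\mu$, and let $G$ be an independent standard Gaussian tensor. Put $H=\sum_i\phi(\zeta^i)$ and $F=G+aH$. With

$$\beta=\frac{\sqrt m}{2p^2(36p^3+8/\eta)},\qquad\sigma=\beta/4,$$

define

$$(\mathbb P_1,f_1)=\Big(\mu,\ q+\frac\beta aG\Big),\qquad(\mathbb P_2,f_2)=\Big(\mathbb P_F,\ q+\frac\beta aF\Big),\qquad b(\zeta,\xi)=\beta\Big(\frac{\langle\zeta,\xi\rangle}m\Big)^p.$$

Then $b_e=\beta H$, so (T3) holds with equality. We verify the other properties in four steps.

**Step I. The spikes barely overlap.** For every symmetric $\mathbb P\in\mathcal G$ and fixed $\zeta\in\mathcal U$, inequality (1.4) gives

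$$\mathbb P\{|\langle\zeta,\tilde\xi\rangle|>m^{3/4}\}\le2e^{-\sqrt m/4}.\tag{5.3}$$

Thus $\mathbb E_{\mathbb P_s}H\le M(m^{-p/4}+2e^{-\sqrt m/4})\le2m^{-6k}\le\eta/320$, which is (T2).

Call the pool *incoherent* if $|\langle\zeta^i,\zeta^j\rangle|\le m^{3/4}$ for all $i\ne j$. By (5.3), an i.i.d. pool from any symmetric distribution in $\mathcal G$ on $\mathcal U$ is incoherent with probability $1-o(1)$.

The value $H(\xi)$ is the sum of the squared inner products of $(\xi/\sqrt m)^{\otimes p/2}$ with the vectors $(\zeta^i/\sqrt m)^{\otimes p/2}$. It is therefore at most the largest eigenvalue of their Gram matrix. For an incoherent pool, this gives

$$|H|\le1+Mm^{-p/8}\le2.$$

**Step II. The costs are admissible.** For unit vectors $u,u'$,

$$\|u^{\otimes p}-u'^{\otimes p}\|^2=2-2\langle u,u'\rangle^p\le p\|u-u'\|^2.$$

The Sudakov–Fernique inequality gives $\mathbb E\max_{\|u\|=1}\langle G,u^{\otimes p}\rangle\le\sqrt{pm}$. By Gaussian concentration, $|G|\le2\sqrt{pm}$ with probability $1-o(1)$. If the pool is also incoherent, then $G$ and $F$ are both flat.

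On this event, for $\|v\|_\infty\le4/\eta$, the homogeneous polynomial $f_s+b_v-q$ has uniform norm at most

$$3\beta\sqrt{pm}/a+8\beta/\eta=\beta(36p^3+8/\eta)=\sqrt m/(2p^2).$$

By (5.2), its Hessian has norm at most $1/(2\sqrt m)$ and its gradient has norm at most $1/2$. Adding $q$ proves (T1).

**Step III. The planted tensor looks fixed in advance.** Property (T0) holds exactly for $s=1$. For $s=2$, use the product of the standard Gaussian law on tensors and $\mu^{\otimes M}$ as a reference measure. The density of $(F,\text{pool})$ is

$$\exp\big(a\langle F,H\rangle-a^2\|H\|^2/2\big)=We^{-Z},$$

where

$$W=\prod_i\exp\big(aF(\zeta^i)-a^2\|\phi(\zeta^i)\|^2/2\big),\qquad Z=a^2\sum_{i<j}\big(\langle\zeta^i,\zeta^j\rangle/m\big)^p.$$

Define the ideal law by the density proportional to $W\,\mathbb I\{F\text{ is flat}\}$. This function is bounded, so it can be normalized. Under the ideal law, the pool is i.i.d. from $\mathbb P_F$ given $F$.

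Let $\mathcal E$ be the event that $F$ is flat and the pool is incoherent. By Steps I and II, $\mathcal E$ has probability $1-o(1)$ under both laws. On $\mathcal E$,

$$0\le Z\le m\cdot m^{8k}\cdot m^{-10k}\le1/m.$$

Hence the two laws conditioned on $\mathcal E$ have a density ratio in $[e^{-1/m},e^{1/m}]$. The total variation distance between the unconditioned laws is therefore $o(1)$, which proves (T0).

**Step IV. The expected costs differ.** We have $\Pr\{\chi^2_m\le m-m^{3/4}\}\le e^{-\sqrt m/4}$ and $\Pr\{\chi^2_m\le m\}\ge1/2$. So, with probability $1-o(1)$, all pool points satisfy $\|\zeta^i\|^2\ge m-m^{3/4}$. Keeping only the diagonal terms of $\bar{\mathbb E}H$, we obtain

$$\bar{\mathbb E}(f_2-f_1)=\beta\,\bar{\mathbb E}H\ge\beta(1-m^{-1/4})^p\ge\beta/2=2\sigma.$$

Apply (5.1) in world 1, and in world 2 through the $o(1)$ comparison of Step III. Since $4\eta/\sqrt m\le\sigma$, property (T4) follows. The total failure probability is at most $4e^{-64}+o(1)<1/10$.

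### 5.2 Randomly Truncated Gaussian Distributions.

We now construct a gap of order $\eta\sqrt m/\log\bar N$. Put

$$d=\lceil20480\log\bar N\rceil,\qquad L=\lfloor m/d\rfloor,\qquad r=\sqrt d/2,\qquad w=r\sqrt L.$$

Since $\log\bar N\le\sqrt m$, we have $L\to\infty$ and $w\ge\sqrt m/3$. Let $\mathbb B$ be the ball of radius $r$ in $\mathbb R^d$, and let $\nu$ be the standard Gaussian distribution truncated to $\mathbb B$. Take

$$\mathcal U=\mathbb B^L\times[-1/2,1/2]^{m-dL},$$

and write $\xi_1,\dots,\xi_L$ for the blocks of $\xi$. In the pool and in both worlds, the remaining coordinates are independent truncated standard Gaussian variables.

A unit vector $u$ *cuts* $z\in\mathbb B$ if $|\langle u,z\rangle|>0.95r$. Let $\Lambda$ be the multiple of the uniform measure on the unit sphere that gives mass one to the directions cutting a fixed point of norm $r$. For a finite set $\Pi$ of directions, let $\nu_\Pi$ be $\nu$ conditioned on the symmetric convex set of points cut by no $u\in\Pi$. Define

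$$g_\Pi(z)=\max_{u\in\Pi}\,(|\langle u,z\rangle|-0.95r)_+,\qquad g_\emptyset=0.$$

**Step I. The coupling.** Let $\mathrm{Poi}$ be the law of the Poisson process with intensity $\Lambda$. In one block, draw $\Pi_1$ and $z^1,\dots,z^M$ from $\mathrm{Poi}\otimes\nu^{\otimes M}$, conditioned on no direction of $\Pi_1$ cutting any $z^i$. This law has two descriptions:

- Given $\Pi_1$, the points are i.i.d. from $\nu_{\Pi_1}$.
- Given the points, $\Pi_1$ is a Poisson process on the directions that cut none of them.

Given the points, let $\Pi_2$ be an independent copy of $\Pi_1$. Form $\Pi'$ by adding to $\Pi_1$ an independent Poisson process, with intensity $\Lambda$, on the directions that cut some $z^i$. Then $\Pi'$ has law $\mathrm{Poi}$ and is independent of $(\Pi_2,z^1,\dots,z^M)$. In particular, the points are i.i.d. from $\nu_{\Pi_2}$ given $(\Pi_2,\Pi')$.

Repeat this independently in each block $j\in[L]$, and assemble the pool from the blocks. Let $\mathbb P_s$ have independent blocks with laws $\nu_{\Pi_{s,j}}$. With $\alpha=\eta/384$ and $\psi(y)=(|y|-1/2)_+^2$, define

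$$f_1=q+\frac\alpha{\sqrt L}\sum_jg_{\Pi_{1,j}}(\xi_j),\qquad f_2=q+\frac\alpha{\sqrt L}\sum_jg_{\Pi'_j}(\xi_j),$$

$$b(\zeta,\xi)=\frac{\alpha r}{\sqrt L}\sum_j\psi\Big(\frac{\langle\zeta_j,\xi_j\rangle}{r^2}\Big).$$

Both $\mathbb P_1$ and $\mathbb P_2$ are standard Gaussian distributions truncated to convex sets, and (T0) holds exactly.

**Step II. The spikes dominate the added directions.** Suppose that $u\in\Pi'\setminus\Pi_1$ cuts $z$. It also cuts some $z^i$. Decomposing both points along $u$ gives

$$|\langle z^i,z\rangle|\ge(2\cdot0.95^2-1)r^2\ge0.8r^2.$$

Thus $r\psi(\langle z^i,z\rangle/r^2)\ge0.09r$, while $g_{\Pi'}(z)\le0.05r$. If no such $u$ exists, then $g_{\Pi'}(z)=g_{\Pi_1}(z)$. Summing over the blocks proves (T3).

**Step III. The costs are admissible.** Every $\nu_\Pi$ is symmetric and satisfies (1.4). Hence, for fixed $y\in\mathbb B$,

$$\nu_\Pi\{z:|\langle y,z\rangle|>r^2/8\}\le2e^{-d/1024}\le2\bar N^{-20}.\tag{5.4}$$

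Since $LM^2\le\bar N^9$, with probability $1-o(1)$ we have $|\langle z^i,z^{i'}\rangle|\le r^2/8$ for all $i\ne i'$ in every block. On this event, suppose that $n$ points of one block satisfy $|\langle z^i,z\rangle|>r^2/2$ for some $z\in\mathbb B$. Summing them with suitable signs gives $n/2\le\sqrt{n+n^2/8}$, so $n\le8$.

On $[-1,1]$, we have $|\psi'|\le1$, and $\psi'$ is 2-Lipschitz. For $\|v\|_\infty\le4/\eta$, it follows that $b_v$ has Lipschitz constant at most $32\alpha/\eta=1/12$. Its gradient has Lipschitz constant at most $64\alpha/(\eta w)\le1/(2\sqrt m)$. Thus $q+b_v$ is convex. Since $f_s-q$ is convex and $\alpha$-Lipschitz, (T1) follows.

**Step IV. The expected costs differ.** Let $\Sigma=\{z\in\mathbb B:\|z\|\ge(1-1/d)r\}$. Rescaling the Gaussian integral gives

$$\nu(\mathbb B\setminus\Sigma)\le(1-1/d)^de^{r^2/d}\le e^{-3/4}<1/2.$$

The measure of a spherical cap is proportional to $h(y_0)=\int_{y_0}^1(1-y^2)^{(d-3)/2}dy$. The substitution $y\mapsto1-(1-60/d)(1-y)$ shows that

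$$h(0.95+3/d)\ge(1-60/d)^{(d-1)/2}h(0.95)\ge e^{-60}h(0.95).$$

For $z\in\Sigma$, we have $(0.95r+r/d)/\|z\|\le0.95+3/d$. Therefore

$$\Lambda\{u:|\langle u,z\rangle|\ge0.95r+r/d\}\ge e^{-60}.$$

In one block, define

$$Y=\nu\{z\in\Sigma:\ \text{no direction of }\Pi_2\text{ cuts }z,\ \ g_{\Pi'}(z)\ge r/d\}\in[0,1].$$

Given the pool, a fixed $z$ escapes $\Pi_2$ with probability at least $e^{-1}$. Since $\Pi'$ is independent of $\Pi_2$,

$$\mathbb EY\ge\tfrac12e^{-1}\big(1-\exp(-e^{-60})\big)=:2c_1.$$

The variables $Y_j$ of the different blocks are independent, so $\sum_jY_j\ge c_1L$ with probability $1-o(1)$. Moreover, $\mathbb E_{\nu_{\Pi_2}}g_{\Pi'}\ge rY/d$ and $\mathbb E_{\nu_{\Pi_1}}g_{\Pi_1}=0$. Applying (5.1) to $q$ in both worlds, we obtain

$$\mathbb E_{\mathbb P_2}f_2-\mathbb E_{\mathbb P_1}f_1\ge\frac{c_1\alpha w}d-\frac{4\eta}{\sqrt m}\ge\frac{c_1\alpha w}{2d}=:\sigma.$$

The last inequality uses $d=O(\sqrt m)$. This proves (T4) with $\sigma$ of order $\eta\sqrt m/\log\bar N$.

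Finally, (5.4) gives $\mathbb E_{\mathbb P_s}b_e\le\alpha wM\bar N^{-20}\le\alpha w\bar N^{-16}\le\eta\sigma/80$, which is (T2). The total failure probability is again at most $4e^{-64}+o(1)$.

Taking the better of the two constructions proves Proposition 4.2, and with it Theorems 3.3 and 3.4. ∎

## 6 Conclusion.

Under Assumption 1, with polynomially many samples and high confidence, no cost-independent DRO, DFO or Hurwicz model improves on the order of the worst-case regret of SAA. Nesting a robust model inside a favorable one removes the dependence on the dimension. For a fixed outlier fraction, its linear number of binary variables is necessary among cost-independent mixed-binary convex models with the same guarantee.

These are worst-case results for large $m$, and we have not optimized the constants. The hard recourse functions grow in complexity with $N$, as remark (vi) in Section 3.2 shows they must in the polynomial case. The exact dependence of the best Hurwicz regret on a superpolynomial sample size remains open. So does the question of which ambiguity sets built from the recourse function are both statistically optimal and tractable.
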